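# The Price of Bounding What MCMC Can't See

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite checklist of MCMC diagnostics leaves part of the discrepancy unmonitored. Matsui Smola (2026) bounds its worst case $\Delta$ from $N$ simulated states, with an error floor of order $N^{-1/4}$. We determine how far this floor can be lowered for a black-box sampler, when simulations start from target draws and are planned in advance. Ask for a bound $U$ with $\Delta^2\le U^2\le C\Delta^2+\varepsilon^2$. For every non-integer $C>1$, the minimax cost over bounded kernels is $\varepsilon^{-2-1/\lfloor C\rfloor}$, up to logarithms. The best floor is therefore a staircase, $N^{-1/3},N^{-2/5},N^{-3/7},\ldots$, which drops whenever $C$ passes an integer. Under eigendecay $j^{-\alpha}$, the cost exponent becomes $2+1/(\alpha\lfloor C\rfloor)$. The original floor is optimal when $C=1$, and for every constant $C$ when branching is bounded.

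## 1 Introduction

To turn MCMC diagnostics into a stopping rule, one must bound both what they measure and what they miss. Matsui Smola (2026) gives such a rule for the maximum mean discrepancy (MMD). The missed component is controlled by a covariance operator, which is estimated by running the sampler twice from each of many target draws.

This estimate is the bottleneck. On that paper's five regression posteriors, the final bound is about $0.056$ with the covariance supplied and $0.373$ with the covariance estimated from 2048 simulation blocks. The uncertainty decays as $N^{-1/4}$, so reaching $0.10$ would take about 380,000 blocks. The paper notes that other estimators might do better.

*How much better can any estimator do?* The answer depends on how much the bound may overstate the squared residual. For an allowed factor $C$, we find the following worst-case rates over bounded kernels, up to logarithms. They concern black-box simulation from target draws under a plan fixed in advance.

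| Allowed factor | States needed for floor $\varepsilon$ | Floor with $N$ states |
|---|---|---|
| $C=1$ | $\varepsilon^{-4}$ | $N^{-1/4}$ |
| $1<C<2$ | $\varepsilon^{-3}$ | $N^{-1/3}$ |
| $2<C<3$ | $\varepsilon^{-5/2}$ | $N^{-2/5}$ |
| $q<C<q+1$ | $\varepsilon^{-2-1/q}$ | $N^{-q/(2q+1)}$ |

Our contributions in this model are:

1. **The Staircase.** We determine the cost exponent for every non-integer $C>1$, with or without polynomial eigendecay (Section 3).

2. **A Lower Floor.** We attain these rates for any given checklist, without reversibility or mixing assumptions (Section 4).

3. **No Further.** No fixed plan has a better exponent, even for reversible samplers, a known target, and a checklist of fixed size chosen from the data. Plans with bounded branching cannot improve on $N^{-1/4}$ (Section 5).

## 2 Background

### 2.1 The Unmonitored Residual

Let $k$ be a measurable kernel with $k(x,x)\le1$, separable RKHS $\mathcal H$, and feature map $\phi$. Fix a time $t\ge1$ and a sampler with invariant law $\pi$. For $X_0\sim\pi$, put
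$$
\Sigma=\operatorname{Cov}\phi(X_0),\qquad
\Sigma_t=\operatorname{Cov}\,\mathbb E[\phi(X_t)\mid X_0].
$$
Their eigenvalues, in decreasing order, are $\lambda_j$ and $\lambda_{j,t}$. We write $\|\cdot\|$ for the operator norm, $yy^*$ for a rank-one operator, and $\otimes$ for the Kronecker product.

A checklist of $m\ge0$ monitors spans a subspace $V\subset\mathcal H$. Its *residual* $\Delta$ is defined by
$$
\Delta^2=\|P_{V^\perp}\Sigma_tP_{V^\perp}\|,
\qquad\text{so that}\qquad
\lambda_{m+1,t}\le\Delta^2\le\lambda_{1,t}. \tag{1}
$$
For every initial law with $\chi^2(\pi_0\|\pi)\le R^2$, the unmonitored component of the time-$t$ MMD is at most $R\Delta$ (Matsui Smola, 2026, Sections 4 and 6). We use one assumption:

**(A) Eigendecay.** $\lambda_j\le j^{-\alpha}$ for all $j$, with $\alpha\ge1$ known.

Since $\operatorname{tr}\Sigma\le1$, every kernel and target satisfy **(A)** with $\alpha=1$.

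### 2.2 Plans and Certificates

A *plan of size $N$* is a rooted forest with $N$ vertices, fixed before sampling. Each root receives an independent draw from $\pi$. Each other vertex receives the endpoint of a fresh $t$-step run from its parent. Long chains, parallel chains and branched simulations are all plans. The transition rule is accessed only through these states.

A *$(C,\varepsilon)$-certificate* is a statistic $U$ of the states such that, with probability at least $1-\beta$,
$$
\Delta^2\le U^2\le C\Delta^2+\varepsilon^2. \tag{2}
$$
It may use the kernel and the checklist. We call $\varepsilon$ its *floor*. Appendix D.3 of Matsui Smola (2026) gives a $(1,\varepsilon)$-certificate of size $O(\varepsilon^{-4})$ for fixed $\beta$.

### 2.3 Related Work

Sun, Apley and Staum (2011) study how to allocate runs when estimating the variance of a scalar conditional expectation. Giles and Haji-Ali (2019) choose inner sample sizes by doubling, an idea we borrow for screening. A recent preprint (arXiv:2612.50848) compares adaptive and preassigned allocations for nested expectations. Our quantity is a supremum of such variances over a Hilbert ball, and the staircase comes from that supremum.

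Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017) estimate spectral moments by products around cycles. Chun, Chung and Lee (2025) treat kernel operators and repeated noisy trials. Qin, Hobert and Khare (2019) use power sums to bound spectral gaps. We use the same kind of estimator, with a variance bound that remains useful at logarithmic moment order.

Detecting a linear signal in $d$ dimensions takes about $\sqrt d$ samples (see Kong and Valiant, 2018). Ramdas et al. (2016) prove a $\sqrt{dd'}$ lower bound for detecting correlation between two Gaussian blocks. Our lower bound builds on this phenomenon, using several blocks whose observation costs differ.

## 3 The Staircase

Let $N^\star(C,\varepsilon)$ be the smallest size of a plan that supports (2) with $\beta=1/4$. We require this for every kernel and target satisfying **(A)**, every sampler, and every checklist of at most $m$ monitors.

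**Theorem 1 (Cost of a certificate).** *Fix $\alpha\ge1$, $m\ge0$, $t\ge1$ and a non-integer $C>1$. There are $c_1,c_2>0$ such that, for all sufficiently small $\varepsilon$,*
$$
c_1\,\varepsilon^{-2-\frac1{\alpha\lfloor C\rfloor}}
\le N^\star(C,\varepsilon)\le
\varepsilon^{-2-\frac1{\alpha\lfloor C\rfloor}}\log^{c_2}(1/\varepsilon).
$$

*Proof.* Apply Theorems 2 and 3 below with $q=\lfloor C\rfloor$ and $\eta=C-q$. ∎

**Implications.** For general bounded kernels, allowing the squared bound to be one percent too large lowers the cost exponent from $4$ to $3$. Allowing ninety-nine percent gives the same exponent. No constant factor reaches the ordinary Monte Carlo exponent $2$.

## 4 A Lower Floor

*Can we bound the norm of the covariance without estimating the covariance accurately?* Products of independent estimates allow this.

**Theorem 2 (Certificates from branched runs).** *Assume **(A)**. Let $q\ge1$ be an integer, $\eta\in(0,1]$ and $\varepsilon,\beta\in(0,1)$. Put $\Lambda=2q\eta^{-1}\log(e/(\varepsilon\beta))$. For an absolute constant $c$, there is a plan of size at most*
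$$
\Lambda^{c}\,\varepsilon^{-2-1/(\alpha q)}
$$
*that yields a $(q+\eta,\varepsilon)$-certificate for every sampler and every given finite checklist.*

*Proof sketch.* Suppose the squared residual is known to be $O(\mu)$. Up to a small error, only $d\approx\mu^{-1/\alpha}$ directions matter. With about $K/\mu$ runs, we set aside a $K^{-2}$ fraction of these directions as too noisy and estimate the norm on the rest.

The estimate is the trace of a product of independent covariance estimates. Its variance depends on the geometric mean of their row and column variances, which tolerates much more noise than operator-norm estimation does.

We then repeat on the directions set aside. For $K\approx d^{1/(2q)}$, none remain after $q$ stages. The sum of the $q$ partial norms lies between the full norm and $q$ times that norm. Appendix A gives the proof. ∎

**Implications.** After dividing $\beta$ among inspection times, $RU$ can serve as the unmonitored term in Matsui Smola's anytime bound. The checklist may come from an independent pilot. Taking $q=\lceil\log(e/\varepsilon)\rceil$ gives cost $\varepsilon^{-2}$ up to logarithms, with a logarithmic factor $C$. That factor is harmless once the true residual is negligible.

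## 5 No Further

### 5.1 Any Fixed Plan

*Could deeper trees, knowledge of the target, or better monitors remove the staircase?*

**Theorem 3 (Lower bound).** *Fix integers $q\ge1$ and $m\ge0$, and reals $\alpha\ge1$ and $1\le C<q+1$. There is $c>0$ such that, for every $t\ge1$ and all sufficiently small $\varepsilon$, some target and characteristic kernel satisfying **(A)** have the following property.*

*Suppose a statistic $U$ from a plan of size $N$ satisfies*
$$
\lambda_{m+1,t}\le U^2\le C\lambda_{1,t}+\varepsilon^2 \tag{3}
$$
*with probability at least $3/4$, for every reversible, uniformly ergodic sampler with that target. Then $N\ge c\,\varepsilon^{-2-1/(\alpha q)}$.*

By (1), every certificate satisfies (3), even if its $m$ monitors are selected from the same data.

*Proof sketch.* For $\alpha=1$, take $q+1$ blocks of features with dimensions $1,D,\ldots,D^q$, where $D^q\approx\varepsilon^{-2}$. Each block alone has squared residual of order $\varepsilon^2$. Under one hypothesis the blocks are independent. Under the other, a hidden direction in each block follows nearly the same latent variable. This multiplies the top eigenvalue by almost $q+1$ and leaves the law of each block unchanged.

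Averaging out the noise in block $i$ at one state costs about $\varepsilon^{-2}D^{-i}$ runs. Detecting its link to a block $j>i$ requires about $D^{(i+j)/2}$ such states. Every link therefore costs at least $\varepsilon^{-2}\sqrt D$. Appendix B proves this for all plans and all statistics. ∎

### 5.2 When the Original Floor Is Optimal

**Proposition 4 (Inflation and branching are both needed).** *The conclusion of Theorem 3 improves to $N\ge c\,\varepsilon^{-4}$ in each of these cases:*

*(a) $C=1$.*

*(b) Every vertex of the plan has at most $b$ neighbours, with $c$ now also depending on $b$.*

**Implications.** Part (b) covers long trajectories and the two-branch blocks of Matsui Smola (2026). No analysis of those simulations has a better worst-case floor rate. Improving it requires both some inflation and many runs from the same state.

## 6 Discussion

The $N^{-1/4}$ floor can be lowered to any power short of $N^{-1/2}$, at the price of a constant factor in the bound. The direct MMD bound of Matsui Smola (2026) already has floor $N^{-1/2}$, but it concerns the one initial law that was simulated. A bound on $\Delta$ covers every initial law of a given $\chi^2$ radius at once.

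These are worst-case asymptotic rates. The hard kernels depend on $\varepsilon$, and our constants are too large to claim a gain at 2048 blocks.

Three questions remain open. At an integer $C=q\ge2$, our bounds only place the exponent between those of the adjacent steps. Our lower bounds do not cover plans that adapt to the observed states. Finally, Theorem 2 certifies a given checklist, and we do not know whether a nearly optimal checklist can be found at the same cost.

## A Proofs for Section 4

Notation is local to each appendix.

### A.1 Readings

Following Matsui Smola (2026), we center by taking differences. A *start* $Z=(X,X')$ is a pair of independent target draws. A *reading* at $Z$ uses one fresh run from each:
$$
Y=\tfrac12P_{V^\perp}\bigl(\phi(X_t)-\phi(X_t')\bigr).
$$
Readings at one start are conditionally i.i.d., and $\|Y\|\le1$. With $F=\mathbb E[Y\mid Z]$,
$$
S:=\mathbb E FF^*=\tfrac12P_{V^\perp}\Sigma_tP_{V^\perp}
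\ \preceq\
S_0:=\mathbb E YY^*=\tfrac12P_{V^\perp}\Sigma P_{V^\perp}.
$$
Thus $\Delta^2=2\|S\|$, $\|S\|\le1$, and $\lambda_j(S_0)\le j^{-\alpha}$.

### A.2 Two Matrix Lemmas

The first is a standard matrix Chernoff argument, made dimension-free as in Hsu, Kakade and Zhang (2012).

**Lemma 5 (Removing leading directions).** *Let $\widehat\Gamma$ be a finite sum of independent positive operators, each of rank at most one and norm at most $\tau$. Put $\Gamma=\mathbb E\widehat\Gamma$. Let $Q$ project onto the complement of the $j$ leading eigenvectors of $\widehat\Gamma$, or of its range if its rank is smaller. For $x\ge2$, with probability at least $1-4e^{-x}\operatorname{tr}\Gamma/\tau$,*
$$
\|Q\Gamma Q\|\le4\lambda_{j+1}(\Gamma)+4\tau x.
$$

*Proof.* Rescale to $\tau=1$ and first work in finite dimension. For independent symmetric matrices $X_s$ and a fixed symmetric $H$, iterating Corollary 3.3 of Tropp (2012) gives
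$$
\mathbb E\operatorname{tr}\exp\Bigl(H+\sum_sX_s\Bigr)\le\operatorname{tr}\exp\Bigl(H+\sum_s\log\mathbb Ee^{X_s}\Bigr).
$$
For $\sigma=\pm1$ and $0\preceq X\preceq I$, we have $\log\mathbb Ee^{\sigma X}\preceq(e^\sigma-1)\mathbb EX$. Hence $M=\sigma\widehat\Gamma-(e^\sigma-1)\Gamma$ satisfies $\mathbb E\operatorname{tr}e^M\le\operatorname{tr}I$, and
$$
\mathbb E\operatorname{tr}(e^M-I-M)\le(e^\sigma-1-\sigma)\operatorname{tr}\Gamma\le\operatorname{tr}\Gamma.
$$
Since $e^x-1-x\ge e^x/2$, Markov's inequality gives $\mathbb P(\lambda_{\max}(M)>x)\le2e^{-x}\operatorname{tr}\Gamma$. Increasing finite-dimensional compressions extend this to a separable space.

Outside the two exceptional events, $\widehat\Gamma\preceq2\Gamma+xI$ and $\Gamma\preceq2\widehat\Gamma+2xI$. Therefore $\|Q\Gamma Q\|\le2\lambda_{j+1}(\widehat\Gamma)+2x\le4\lambda_{j+1}(\Gamma)+4x$. ∎

For a random real square matrix $W$, put $v(W)=\|\mathbb E\,W\otimes W\|$. We use Haagerup's (1985) Cauchy–Schwarz inequality in the form
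$$
v(W)\le\|\mathbb EWW^*\|^{1/2}\,\|\mathbb EW^*W\|^{1/2}. \tag{4}
$$
To check it, identify $\mathbb E\,W\otimes W$ with the map $M\mapsto\mathbb E\,WMW^*$. Then apply Cauchy–Schwarz to $\langle M',\mathbb EWMW^*\rangle_{\rm HS}=\mathbb E\langle W^*M',MW^*\rangle_{\rm HS}$.

**Lemma 6 (Norms from products).** *Let $\widehat G$ be unbiased for a positive semidefinite matrix $G$ of dimension between $1$ and $d$. Let $h>0$, let $p\ge\max(1,\log d)$ be an integer, and suppose $v(\widehat G-G)\le h^2/(200p)$. For odd $\nu$, one can compute $\hat s$ from $p\nu$ independent copies so that, with probability at least $1-e^{-2\nu/9}$,*
$$
\|G\|\le\hat s\le(3d)^{1/p}(\|G\|+h).
$$

*Proof.* Put $A=G+hI$ and $T=\operatorname{tr}\prod_{l=1}^p(\widehat G_l+hI)$. Then $\mathbb ET=\|A\|_p^p$, where $\|\cdot\|_p$ is the Schatten norm. Let $\mathcal V=\mathbb E(\widehat G-G)^{\otimes2}$. Independence and Hölder's inequality give
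$$
\mathbb ET^2=\operatorname{tr}\bigl[(A\otimes A+\mathcal V)^p\bigr]
\le\bigl(\|A\|_p^2+d^{2/p}\|\mathcal V\|\bigr)^p.
$$
Since $\|A\|_p\ge h$ and $d^{2/p}\le e^2$, we get $\mathbb ET^2\le e^{e^2/200}(\mathbb ET)^2$. By Chebyshev's inequality, $T/\mathbb ET\in[1/2,3/2]$ with probability at least $5/6$.

By Hoeffding's inequality, the median $\widetilde T$ of $\nu$ copies satisfies the same inclusion with probability at least $1-e^{-2\nu/9}$. Take $\hat s=(2\max(\widetilde T,0))^{1/p}$. ∎

### A.3 One Stage

**Lemma 7.** *Let $\mu=2^{-L}$ for an integer $L\ge0$. Let $d\ge1$ and $K\ge2$ be integers, and let $\zeta,\beta'\in(0,1)$. For an absolute constant $c$, there is a plan, depending only on these parameters, of size at most*
$$
\frac K\mu\Bigl(\frac2\zeta\log\frac{3d}{\mu\beta'}\Bigr)^{c}
$$
*with the following property. Given a subspace $H$ of dimension at most $d$, it yields a number $\hat s$ and a subspace $H'\subset H$ with $\dim H'\le K^{-2}\dim H$. Let $Q$ project onto $H\ominus H'$. If $\|S\|\le\mu$, then with probability at least $1-\beta'$,*
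$$
\|QSQ\|\le\hat s\le\|QSQ\|+\zeta\mu.
$$

*Proof.* Assume $r=\dim H\ge1$, as otherwise $\hat s=0$ works. Replace $Y$ and $F$ by their projections onto $H$. Then $\mathbb EFF^*\preceq\mu I$ and $\mathbb E\|F\|^2\le r\mu$. Write $a_\ell=2^{-\ell}$.

**Screening.** Put $b=\lceil4(1+2\sqrt{\log(1/\mu)})^2\rceil$. At a given start, let $\bar Y_\ell$ average $b2^\ell$ fresh readings, for $0\le\ell<L$. The *level* of the start is the first $\ell$ with $\|\bar Y_\ell\|^2\ge a_\ell$, or $L$ if there is none. Its *weight* is $a=2^{-\text{level}}$.

By the bounded-differences inequality, an average of $n$ readings lies within $(1+\sqrt{2x})/\sqrt n$ of $F$ with conditional probability at least $1-e^{-x}$. Let $\mathcal B$ be the event that $\|\bar Y_\ell-F\|>\sqrt{a_\ell}/2$ for some $\ell$. Taking $x=2\log(1/\mu)$ gives $\mathbb P(\mathcal B\mid Z)\le L\mu^2\le\mu$.

Outside $\mathcal B$, a level below $L$ implies $\|F\|^2\ge a/4$, and a level above $0$ implies $\|F\|^2\le9a/2$. In all cases,
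$$
a\le4\|F\|^2+\mu+\mathbf 1_{\mathcal B},
\qquad
\|F\|^2\le5a+\mathbf 1_{\mathcal B}. \tag{5}
$$

**Batches.** Fix an integer $J\ge2$. A batch has groups $\ell=0,\ldots,L$, and group $\ell$ has $n_\ell=Ja_\ell/\mu$ starts. Each receives the at most $2b2^\ell$ readings needed to decide whether its level equals $\ell$, and $2K2^\ell$ further readings. A start is *kept* if its level equals its group index.

All runs are made whether or not the start is kept. A batch is therefore a plan, of size at most $6(L+1)J(b+K)/\mu$.

**Setting aside noisy directions.** Define $\Gamma=\mathbb E[aYY^*]$, where $Y$ is a fresh reading. By (5), $\operatorname{tr}\Gamma\le\mathbb Ea\le6r\mu$. In one batch, take a fresh reading at each kept start and form
$$
\widehat\Gamma=\frac\mu J\sum_{\text{kept}}YY^*.
$$
Its mean is $\Gamma$. Let $H'$ be the space removed in Lemma 5 with $j=\lfloor r/K^2\rfloor$. Since $\lambda_{j+1}(\Gamma)\le6K^2\mu$, that lemma with $\tau=\mu/J$ and $x=J$ gives
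$$
\|Q\Gamma Q\|\le28K^2\mu, \tag{6}
$$
except with probability $24dJe^{-J}$. Condition on this batch and assume (6).

**An unbiased estimate.** In a new batch, let $\bar Y,\bar Y'$ be two independent averages of $K2^\ell$ fresh readings at a start in group $\ell$. Let $\mathbf 1_\ell$ indicate that the start is kept. Put
$$
W=\mathbf 1_\ell\,(Q\bar Y)(Q\bar Y')^*,\qquad
\widehat G=\sum_{\ell=0}^L\frac1{n_\ell}\sum_{\text{group }\ell}W.
$$
Then $\mathbb E\widehat G=QSQ$.

Write $f=QF$, $\xi=Q\bar Y-f$ and $\xi'=Q\bar Y'-f$. Given $Z$, the errors $\xi,\xi'$ are centered and independent of each other and of the screening. Both satisfy
$$
\mathbb E[\xi\xi^*\mid Z]\preceq\frac{a_\ell}KQ\,\mathbb E[YY^*\mid Z]\,Q,
\qquad
\mathbb E[\|\xi\|^2\mid Z]\le\frac{a_\ell}K.
$$
Expand $W=\mathbf 1_\ell(ff^*+f\xi'^*+\xi f^*+\xi\xi'^*)=W_1+W_2+W_3+W_4$. For $i\ne j$, the product $W_i\otimes W_j$ contains $\xi$ or $\xi'$ exactly once, so its mean is zero. We bound the remaining terms by (4).

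- By (5), $\mathbb E[\mathbf 1_\ell\|f\|^2\mid Z]\le6a_\ell$. Hence $v(W_1)\le6a_\ell\mu$.

- We have $\|\mathbb EW_2W_2^*\|\le a_\ell\mu/K$. By (5) and (6),
$$
\|\mathbb EW_2^*W_2\|\le\frac{a_\ell}K\bigl(5\|Q\Gamma Q\|+\mu\bigr)\le141\,a_\ell K\mu.
$$
The factors of $K$ cancel in (4), giving $v(W_2)\le12a_\ell\mu$. The same bound holds for $W_3$.

- Both $\|\mathbb EW_4W_4^*\|$ and $\|\mathbb EW_4^*W_4\|$ are at most $a_\ell K^{-2}\|Q\Gamma Q\|$. Hence $v(W_4)\le28a_\ell\mu$.

Centering $W$ adds at most $\|\mathbb EW\|^2\le\mu^2\le a_\ell\mu$. Independence across starts now gives
$$
v(\widehat G-QSQ)\le\sum_\ell\frac{60a_\ell\mu}{n_\ell}=\frac{60(L+1)\mu^2}{J}.
$$

**Estimating the norm.** Take $h=\zeta\mu/3$ and $p=\lceil3\zeta^{-1}\log(3d)\rceil$. Choose the least $J\ge2$ for which the last display is at most $h^2/(200p)$ and $24dJe^{-J}\le\beta'/2$. Choose the least odd $\nu$ with $e^{-2\nu/9}\le\beta'/2$.

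Apply Lemma 6 to $p\nu$ new batches. Since $(3d)^{1/p}\le1+\zeta/2$ and $\|QSQ\|\le\mu$, its output has the required accuracy. The numbers $L,b,p,\nu,J$ are all bounded by a fixed power of $2\zeta^{-1}\log(3d/(\mu\beta'))$, which gives the size bound. ∎

### A.4 Proof of Theorem 2

Put $\zeta=\eta/(2(q+1)^2)$. We prepare $q+1$ independent subplans for each dyadic $\mu\in(\varepsilon^2/2,1]$. There are $O(\Lambda)$ subplans, and each receives an equal share $\beta'$ of $\beta$.

**One scale.** Suppose $\|S\|\le\mu$. Set $d=\lceil(8/(\zeta\mu))^{1/\alpha}\rceil$ and $n=\lceil8x/(\zeta\mu)\rceil$, where $x=O(\Lambda)$ satisfies $x\ge2$ and $4ne^{-x}\le\beta'$. Average $YY^*$ over $n$ independent starts and apply Lemma 5 with $j=d$. This gives a space $H_1$ of dimension at most $d$ whose complementary projection $Q_0$ satisfies
$$
\|Q_0SQ_0\|\le\|Q_0S_0Q_0\|\le4d^{-\alpha}+4x/n\le\zeta\mu.
$$

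Let $K=\lfloor d^{1/(2q)}\rfloor+1$. Apply Lemma 7 to $H_1,\ldots,H_q$ in turn, with $H_{i+1}=H_i'$. It returns projections $Q_i$ and estimates $\hat s_i$. Since $K^{2q}>d$, we have $H_{q+1}=\{0\}$, so $Q_0+\cdots+Q_q=I$. Therefore
$$
\|S\|=\Bigl\|\sum_{i=0}^qS^{1/2}Q_iS^{1/2}\Bigr\|\le\sum_{i=0}^q\|Q_iSQ_i\|.
$$
Each summand is at most $\|S\|$. Unless a subplan fails, $T_\mu=\zeta\mu+\sum_{i=1}^q\hat s_i$ thus satisfies
$$
\|S\|\le T_\mu\le q\|S\|+(q+1)\zeta\mu. \tag{7}
$$

**Searching over scales.** Begin at $\mu=1$ and repeat the following rule.

1. If $\mu\le\varepsilon^2/2$, output $U^2=2\mu$.
2. Otherwise, if $T_\mu>\mu/2$, output $U^2=2T_\mu$.
3. Otherwise, halve $\mu$.

By (7), with probability at least $1-\beta$ the condition $\|S\|\le\mu$ holds throughout and $U^2\ge\Delta^2$. The first output is at most $\varepsilon^2$. For the second, $\mu<2T_\mu$ and (7) give
$$
T_\mu\le\frac{q\|S\|}{1-\eta/(q+1)}\le(q+\eta)\|S\|.
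$$
This proves (2).

Only the analysis depends on the observations, so the union of the subplans is a fixed plan. Since $K\le8\zeta^{-1/2}\mu^{-1/(2\alpha q)}$ and $\mu>\varepsilon^2/2$, its size is at most $\Lambda^c\varepsilon^{-2-1/(\alpha q)}$. ∎

## B Proofs for Section 5

### B.1 A Gaussian Sampler

Fix $\chi,\theta\in(0,1)$ and an integer $D\ge2$. For $0\le i\le q$, put
$$
d_i=D^i,\qquad n=\sum_{i=0}^qd_i,\qquad\rho_i=\frac{d_i}{2n}.
$$
The vector $a=(\sqrt{\rho_0},\ldots,\sqrt{\rho_q},\sqrt{1/2})$ has unit length. Let $A=\theta^{1/t}aa^*$. On matrices $\Xi\in\mathbb R^{(q+2)\times n}$, consider the update
$$
\Xi'=A\Xi+(I-A^2)^{1/2}\,\Xi^{\rm new},
$$
where $\Xi^{\rm new}$ has fresh standard normal entries. This sampler is reversible for the standard Gaussian law.

Partition $\mathbb R^n$ into blocks of sizes $d_0,\ldots,d_q$. Let $\Omega\succeq0$ have identity diagonal blocks, and let $O_i$ be the $i$th block of rows of $\Omega^{1/2}$. Write $\xi_i\in\mathbb R^n$ for row $i$ of $\Xi$, and set $y_i=O_i\xi_i$.

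The entries of $y=(y_0,\ldots,y_q)$ are orthonormal linear functions of $\Xi$. Complete them to orthonormal coordinates $(y,z)$. In these coordinates the target is standard Gaussian for every $\Omega$, and only the sampler depends on $\Omega$.

The *null* is $\Omega=I$. An *alternative* has off-diagonal blocks $\Omega_{ij}=\chi u_iu_j^*$, where $u_i\in\{\pm d_i^{-1/2}\}^{d_i}$. Its eigenvalues lie in $\{1-\chi,\,1,\,1+q\chi\}$, and the largest is $1+q\chi$. We draw $u=(u_i)$ uniformly.

For a plan, let $\mathcal K_{vw}=\theta^{\operatorname{dist}(v,w)}$ within a tree and $0$ between trees. This is the covariance of a scalar autoregression on the forest, so $\mathcal K\succeq0$. The observed $y$'s are jointly Gaussian, with
$$
\operatorname{Cov}\bigl(y_i(v),y_j(w)\bigr)
=\mathbf 1_{v=w,\,i=j}\,I+(\mathcal K-I)_{vw}\sqrt{\rho_i\rho_j}\,\Omega_{ij}. \tag{8}
$$
Write $P_0$ and $P_u$ for their laws under the null and an alternative.

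### B.2 The Links Cannot Be Detected

**Lemma 8.** *For every $\nu>0$, there are $\delta>0$ and $D_0$, depending only on $q,\chi,\nu$, with the following property. If $D\ge D_0$, every plan of size $N\le\delta n\sqrt D$ satisfies $\operatorname{TV}(P_0,\operatorname{avg}_uP_u)\le\nu$.*

*Proof.* We use the truncated second-moment method, as in Butucea and Ingster (2013).

**Diagonalizing the plan.** Let $\kappa_1,\ldots,\kappa_N$ be the eigenvalues of $\mathcal K-I$. They are at least $-1$ and sum to zero, so $\sum_s|\kappa_s|\le2N$. This is all we use about the forest.

Rotate the vertex index into this eigenbasis, and divide block $i$ of observation $s$ by $\sqrt{1+\kappa_s\rho_i}$. Neither operation depends on $\Omega$. By (8), we obtain $N$ independent centered Gaussian vectors. Their covariances are $I$ under $P_0$ and $I+E_uB_sE_u^*$ under $P_u$. Here column $i$ of $E_u$ is $u_i$ placed in block $i$. The matrix $B_s$ has zero diagonal and
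$$
(B_s)_{ij}=\frac{\chi\kappa_s\sqrt{\rho_i\rho_j}}{\sqrt{(1+\kappa_s\rho_i)(1+\kappa_s\rho_j)}}\qquad(i\ne j).
$$
The matrix $I+B_s/\chi$ is the correlation matrix of $I+\kappa_s(\sqrt{\rho_i\rho_j})_{ij}\succ0$. Hence $I+B_s\succeq(1-\chi)I$.

Since $\rho_i\le1/2$, we have $|\kappa_s|\rho_i/(1+\kappa_s\rho_i)\le\min(1,2|\kappa_s|\rho_i)$. Thus $|(B_s)_{ij}|\le1$, and for $i<j$,
$$
w_{ij}:=\sum_s(B_s)_{ij}^2\le4N\rho_i\le2\delta\sqrt D\,d_i\le2\delta\sqrt{d_id_j}. \tag{9}
$$

**Second moments.** Let $L_u^b$ be the likelihood ratio of $P_u$ to $P_0$ using only blocks $b,\ldots,q$. Let $B_s^b$ be the corresponding principal submatrix. For two alternatives $u,u'$, put
$$
r_i=\langle u_i,u_i'\rangle,\qquad Z=\sum_{i=0}^qd_ir_i^2,\qquad\gamma=\frac1{2q(q+1)}.
$$
We claim that if $|r_j|\le\gamma$ for all $j>b$, then
$$
\mathbb E_0[L_u^bL_{u'}^b]\le e^{2q\delta Z}. \tag{10}
$$

Take two positive definite covariances $I+G$ and $I+G'$. Gaussian integration shows that the product of their likelihood ratios against $N(0,I)$ has mean $\det(I-GG')^{-1/2}$, provided $(I+G)^{-1}+(I+G')^{-1}-I\succ0$.

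This condition holds when $GG'$ has spectral radius below one. Indeed, along $xG,xG'$ with $0\le x\le1$, the matrix in the condition starts at $I$. It never becomes singular, because its determinant is a positive multiple of $\det(I-x^2GG')$.

For observation $s$, the nonzero eigenvalues of $GG'$ are those of $(B_s^b\mathcal R)^2$, where $\mathcal R=\operatorname{diag}(r_b,\ldots,r_q)$. The eigenvalues $e_l$ of $B_s^b\mathcal R$ are also those of $|\mathcal R|^{1/2}B_s^b|\mathcal R|^{1/2}\operatorname{sgn}\mathcal R$. Schur's inequality gives
$$
\sum_l|e_l|^2\le2\sum_{b\le i<j}(B_s)_{ij}^2|r_ir_j|\le q(q+1)\gamma=\tfrac12.
$$
Observation $s$ therefore contributes a factor of at most $\prod_l(1-|e_l|^2)^{-1/2}\le\exp\sum_l|e_l|^2$. Multiplying over $s$ and using (9) bounds the left side of (10) by
$$
\exp\Bigl(4\delta\sum_{i<j}\sqrt{d_id_j}\,|r_ir_j|\Bigr)\le e^{2q\delta Z}.
$$

**Truncation.** To handle large overlaps, define
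$$
\mathcal E_u=\bigl\{L_u^0\le e^{\gamma^2d_b/16}L_u^b\ \text{ for }b=1,\ldots,q\bigr\}.
$$
We first show that this event is likely under $P_u$. Fix $b\ge1$ and put $X=\log(L_u^0/L_u^b)$. Because $B_s$ has zero diagonal,
$$
\mathbb E_uX=-\frac12\sum_s\sum_{i<b}\log\frac{\det(I+B_s^i)}{\det(I+B_s^{i+1})}.
$$
Each ratio is a Schur complement $1-x$. Since $I+B_s\succeq(1-\chi)I$, it satisfies $1-x\ge1-\chi$ and $0\le x\le\sum_{j>i}(B_s)_{ij}^2/(1-\chi)$. Using $-\log(1-x)\le x/(1-x)$, together with (9) and $\sum_{i<b}d_i\le2d_b/D$, we get
$$
\mathbb E_uX\le\frac{1}{2(1-\chi)^2}\sum_{i<b}\sum_{j>i}w_{ij}\le\frac{2q\delta\,d_b}{(1-\chi)^2}.
$$
The negative part of $X$ has mean at most $\mathbb E_ue^{-X}=1$. Markov's inequality for the positive part gives $P_u(\mathcal E_u^c)\le c'(\delta+1/D)$, where $c'$ depends only on $q$ and $\chi$.

**Averaging.** Put $\widetilde L=\operatorname{avg}_uL_u^0\mathbf 1_{\mathcal E_u}$. For a pair $u,u'$, let $b$ be the largest index $b\ge1$ with $|r_b|>\gamma$. If there is none, apply (10) with $b=0$. Otherwise,
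$$
\mathbb E_0\bigl[L_u^0L_{u'}^0\mathbf 1_{\mathcal E_u}\mathbf 1_{\mathcal E_{u'}}\bigr]
\le e^{\gamma^2d_b/8}e^{2q\delta Z}
\le e^{-\gamma^2D/8}e^{(1/4+2q\delta)Z},
$$
because $Z\ge\gamma^2d_b$ and $d_b\ge D$.

The variables $\sqrt{d_i}\,r_i$ are independent normalized sums of random signs. Hence the average of $e^{xZ}$ is at most $(1-2x)^{-(q+1)/2}$ for $0\le x<1/2$. For $\delta<1/(8q)$, it follows that
$$
\mathbb E_0\widetilde L^2\le(1-4q\delta)^{-(q+1)/2}+e^{-\gamma^2D/8}\bigl(\tfrac12-4q\delta\bigr)^{-(q+1)/2}.
$$
As $\delta\to0$ and $D\to\infty$, this bound and $\mathbb E_0\widetilde L$ both tend to one, uniformly over plans. Thus $\mathbb E_0|\widetilde L-1|\to0$. The truncation removed mass at most $c'(\delta+1/D)$, which proves the lemma. ∎

### B.3 Hiding the Other Coordinates

Lemma 8 reveals only $y$, whereas a statistic sees whole states. A relabeling makes the other coordinates uninformative.

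Identify $z$ with $\omega\in[0,1)$ through a Borel bijection carrying its Gaussian law to the uniform law. Divide $[0,1)$ into $M=2^j$ equal intervals. Conjugate the sampler by a uniformly random permutation of these intervals. This preserves the target and reversibility. It also preserves $\Sigma_t$ for any kernel that ignores $\omega$.

Fix a plan and either hypothesis. Before the permutation, the joint law of the states has a density with respect to the $N$-fold product of the target. Averaging this density over the intervals in each $\omega$ coordinate changes it by $o(1)$ in $L^1$ as $M\to\infty$, by martingale convergence.

Under the averaged law, the positions within intervals are independent and uniform. The $N$ interval indices are distinct with probability $1-o(1)$. The permutation turns distinct indices into a uniform distinct tuple, independent of everything else.

Thus, as $M\to\infty$, the observed law converges in total variation to the law of the remaining coordinates together with $N$ independent uniform variables.

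### B.4 Proof of Theorem 3

Choose $\chi$ close to one and $\theta$ close to zero so that
$$
g:=1+q\chi-C\,\frac{\sinh\theta^2}{\theta^2}>0.
$$
Here $\sinh\theta^2$ means $\sinh(\theta^2)$.

**Target and samplers.** Run $m+1$ independent copies of the sampler in B.1. Under the alternative, give each copy its own independent $u$. Put $n'=(m+1)n$ and $p=(n')^{1-\alpha}$.

Add a label $\iota\in\{0,1\}$ with $\pi(\iota=1)=p$, independent of the other coordinates. The sampler keeps the label fixed. It uses the Gaussian update when $\iota=1$ and redraws all other coordinates when $\iota=0$.

**Kernel.** For each coordinate $y_{i,l}$ in block $i$ of each copy, take the feature
$$
\frac{\iota\,\sin y_{i,l}}{\sqrt{2(m+1)(q+1)d_i}}.
$$
These features define a kernel $k_0$ with $k_0(x,x)\le1/2$. Its target covariance has rank at most $n'$ and trace at most $p/2$. Hence $\lambda_j\le p/(2j)\le j^{-\alpha}/2$ for $j\le n'$, and $\lambda_j=0$ afterwards.

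**The eigenvalue gap.** The features have mean zero, so $\Sigma_t$ is their cross-covariance at two children of one root. Standard normals with correlation $x$ satisfy $\mathbb E[\sin y\sin y']=e^{-1}\sinh x$. By (8), the matrix of these correlations within one copy is $\theta^2(\sqrt{\rho_i\rho_j}\,\Omega_{ij})_{ij}$.

Under the null this matrix is diagonal, with entries at most $\theta^2$. Under an alternative it is positive semidefinite, so its entrywise $\sinh$ dominates it by the Schur product theorem. Put
$$
\sigma=\frac{p\,\theta^2}{4e(m+1)(q+1)n}=\frac{\theta^2(n')^{-\alpha}}{4e(q+1)}.
$$
Since $\rho_i/d_i=1/(2n)$ and there are $m+1$ copies,
$$
\lambda_{1,t}^{\rm null}\le\sigma\,\frac{\sinh\theta^2}{\theta^2},
\qquad
\lambda_{m+1,t}^{\rm alt}\ge\sigma(1+q\chi).
$$
Let $D$ be the largest integer with $\sigma g\ge2\varepsilon^2$. Then $D\asymp\varepsilon^{-2/(\alpha q)}$ as $\varepsilon\to0$, and
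$$
\lambda_{m+1,t}^{\rm alt}\ge C\lambda_{1,t}^{\rm null}+2\varepsilon^2. \tag{11}
$$

**Indistinguishability.** Take $\delta$ from Lemma 8 with $\nu=1/(8(m+1))$, and take $\varepsilon$ small enough that $D\ge D_0$. Suppose
$$
N\le\frac{\delta n\sqrt D}{8p}. \tag{12}
$$
The labels have the same law under both hypotheses. The number of vertices labeled $1$ has mean $pN$, so it exceeds $\delta n\sqrt D$ with probability at most $1/8$.

Condition on the labels and apply Lemma 8 to each copy. The laws of the observed $(\iota,y)$ then differ by at most $1/4$ in total variation. Apply B.3 to the $z$ coordinates of all copies together. For large $M$, the laws of the whole states differ by at most $1/3$.

**Regularity.** Let $f_1,f_2,\ldots$ be the indicators of a countable generating family of Borel sets that is closed under intersections. The kernel $k_1(x,x')=\sum_l2^{-l}f_l(x)f_l(x')$ is characteristic, and so is $k=k_0+\tau k_1$ for $\tau>0$.

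For every sampler, this addition raises each eigenvalue of $\Sigma$ and $\Sigma_t$ by between $0$ and $\tau$. Also $\lambda_{n'+l+1}\le\tau2^{-l}$ for $l\ge0$. A sufficiently small $\tau$, independent of the plan, therefore gives $k(x,x)\le1$ and **(A)**.

Finally, let each transition redraw the whole state from $\pi$ with a small probability $\varrho>0$. The resulting samplers are reversible and uniformly ergodic. This multiplies $\Sigma_t$ by $(1-\varrho)^{2t}$ and changes the data law by at most $Nt\varrho$ in total variation.

For small $\tau$ and $\varrho$, the two mixtures remain at distance below $1/2$. By (11), they also satisfy $\inf\lambda_{m+1,t}^{\rm alt}>C\sup\lambda_{1,t}^{\rm null}+\varepsilon^2$.

**Conclusion.** By (3), thresholding $U^2$ between these two values tests the hypotheses with both error probabilities at most $1/4$. That requires total variation at least $1/2$, a contradiction. Hence (12) fails, and
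$$
N>\frac{\delta n\sqrt D}{8p}\asymp n^\alpha\sqrt D\asymp\varepsilon^{-2-1/(\alpha q)}.\qquad\blacksquare
$$

### B.5 Proof of Proposition 4

(a) Let $\pi$ be uniform on $m+2$ points, with $k(x,x')=(m+1)^{-\alpha}\mathbf 1_{x=x'}$. This kernel is characteristic, **(A)** holds, and $\lambda_1=\lambda_{m+1}>0$.

At each step, let the sampler stay put with probability $r^{1/t}$ and otherwise redraw from $\pi$. Then $\Sigma_t=r^2\Sigma$. With $C=1$, condition (3) distinguishes $r=1/2$ from $r=1/2+2\varepsilon^2/\lambda_1$.

The data are a function of at most $N$ Bernoulli$(r)$ variables and independent target draws. Their relative entropy is therefore $O(N\varepsilon^4)$, and Pinsker's inequality gives the claim.

(b) Use $m+1$ copies of the sampler in B.1 with one scalar block, $a=(\sqrt\rho,\sqrt{1-\rho})$ and $\theta^2=1/(2b)$. Take the features $\sin y$, scaled by a constant so that $k_0(x,x)\le1/2$ and $\lambda_j\le j^{-\alpha}/2$.

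At $\rho=0$ we have $\Sigma_t=0$. For $\rho>0$, the calculation in B.4 gives $\lambda_{m+1,t}\ge c''\rho$ for a constant $c''>0$. Take $\rho=2\varepsilon^2/c''$, which is at most $1/2$ for small $\varepsilon$.

In each copy, the observed $y$'s have covariance $I+\rho(\mathcal K-I)$. Their relative entropy from the null is
$$
\frac12\sum_s\bigl(\rho\kappa_s-\log(1+\rho\kappa_s)\bigr)
\le\frac{\rho^2}2\|\mathcal K-I\|_{\rm HS}^2
\le\frac{\rho^2N}2\sum_{l\ge1}(b\theta^2)^l=\frac{\rho^2N}2.
$$
If $N\le c\,\varepsilon^{-4}$ with $c$ small, Pinsker's inequality bounds the total variation over all copies by $1/4$. The relabeling in B.3 and the last two steps of B.4 complete the proof. ∎

## References

Butucea, C. and Ingster, Y. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19.

Chun, C., Chung, S. and Lee, D. D. (2025). Estimating the spectral moments of the kernel integral operator from finite sample matrices. *AISTATS*.

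Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7.

Haagerup, U. (1985). Injectivity and decomposition of completely bounded maps. *Lecture Notes in Mathematics* 1132.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability* 17.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics* 45.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). On sketching matrix norms and the top singular vector. *SODA*.

Matsui Smola, D. (2026). MCMC Can See Can't See. arXiv:2610.20020.

Qin, Q., Hobert, J. P. and Khare, K. (2019). Estimating the spectral gap of a trace-class Markov operator. *Electronic Journal of Statistics* 13.

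Ramdas, A., Isenberg, D., Singh, A. and Wasserman, L. (2016). Minimax lower bounds for linear independence testing. *ISIT*.

Sun, Y., Apley, D. W. and Staum, J. (2011). Efficient nested simulation for estimating the variance of a conditional expectation. *Operations Research* 59.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

*Where curvature matters in adaptive estimation of nested expectations.* Preprint, arXiv:2612.50848.
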